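# Spatial Self-Organization of Swarms to Any Accuracy without Localization, Memory or Communication

Claude

*Autonomous unpublished manuscript*

**Key words.** Self-organization, distributed control, position-free control, McKean–Vlasov equations, entropy method

**AMS subject classifications.** 93A16, 35Q84, 35B40, 60K35, 93D20

**Abstract.** We ask whether agents that do not know their positions must compute coordinates in order to form a prescribed density. We show that they need not, if an arbitrarily small error is allowed. The agents have no memory and exchange no messages. They observe only the distribution of the swarm within a distance $r$, in a common orientation. For every target density on $\mathbb R^d$, every tolerance $\delta>0$ and every $r>0$, we construct an explicit time-invariant law with bounded drift and noise. Under this law, every initial density of finite variance and entropy converges in $L^1$ to a translate of a single profile, which is within $\delta$ of the target. For some smooth targets, zero error is impossible. A large swarm of $N$ agents with initial relative entropy $O(N)$ is weakly close to a translate of the profile, with high probability, at all times in $[0,N]$ outside a set of measure bounded independently of $N$. Finally, if neighbors receive equal and opposite random kicks, a variant of the law needs no common orientation. From every connected configuration, a large finite swarm is then, at late times and with high probability, weakly close to a rigid copy of the target.

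## 1. Introduction

A swarm self-organizes when a large-scale configuration results from the local interactions of its agents. For a very large swarm, the configuration is best described by a density, and the design problem is to find a local rule that makes a prescribed density attractive. The main obstacle is that the target is a function of position, while an agent may have no way of knowing where it is.

Most work on density control assumes this obstacle away. Markov-chain methods let an agent read the cell it occupies [2], and mean-field feedback laws let it evaluate the target at its location [10]. Emerick, Chhatoi and Bamieh [11] formalize memoryless local controllers as differential operators. Their controllers also receive the target and its derivatives at the location of the agent.

When positions are unavailable, the usual remedy is to compute them. The thousand robots of [20] build a coordinate system from range measurements. Krishnan and Martínez [19], whose work is our starting point, introduce pseudo-localization: each agent stores auxiliary coordinates and averages them with its neighbors, and the target is expressed in these coordinates. They obtain convergence on intervals and on simply connected planar domains, assuming that the closed loop is well posed. The planar law uses a common orientation, distinguished boundary agents and three successive stages, and the convergence of the finite swarm is left open. More recently, Chen and Garcia de Marina [6] shape a swarm through its moments, using relative positions and communication, and prove local exponential convergence.

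Agents without memory or messages have been studied mainly for patterns of points. Coppola et al. [7] treat patterns that satisfy certain local conditions. Hahn, Harbig and Kling [16] form large planar patterns with deterministic robots of limited range, provided that all robots initially see each other. They store information in the exact placement of a few robots, as in [9].

The main contribution of this paper is to show that position-free density control needs no localization. We use agents that have no internal state, send no messages and all follow one time-invariant rule of arbitrarily short range. We prove the following, in every dimension and for every target density.

1. With a common orientation, the continuum closed loop is well posed. Every initial density of finite variance and entropy converges to a translate of one stable profile, which can be placed arbitrarily close to the target in $L^1$ (Theorem 4.6). Neither support needs to be connected.
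2. The same law works for $N$ agents with independent noise, when $N$ is large and the initial relative entropy is $O(N)$. Up to time $N$, the total time during which the swarm is likely to be far from all translates of the profile is bounded independently of $N$ (Theorem 4.7).
3. If the noise consists of equal and opposite kicks between neighbors, a large finite swarm needs no common orientation. It approximates the target, up to a rigid motion, from every connected configuration (Theorem 5.1).

To our knowledge, no global convergence result for general target densities was known for such agents. The comparison with [19] is not one-sided. Our agents observe the swarm in a whole small ball, whereas theirs measure the density and its gradient. Our limit approximates the target, which Proposition 3.1 shows to be unavoidable in general. The design constants are explicit but large, and we prove no rate of convergence.

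Several ingredients are known. Descending along differences of neighboring gradients is standard in distributed resource allocation [21]. The paired noise is that of dissipative particle dynamics [12]. Han, Lake and Ro [17] showed that diffusions conserving moments can have localized steady states, such as Gaussians. Convex free energies are the basis of convergence results for mean-field Langevin dynamics [18], and our passage to large $N$ follows the entropy method of [15]. Designing a local rule through its Gibbs measure is used for programmable matter in [4]. What we add is a convex, local and translation-invariant encoding of an arbitrary target (Proposition 4.2), and its combination with a confining potential that agents can follow without knowing where its center is.

Section 2 collects notation and standard results. Section 3 states the problem and explains the design. Section 4 treats agents with a common orientation, Section 5 treats agents without one, and Section 6 concludes.

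## 2. Preliminaries

We write $B_R$ for the open ball of radius $R$ about the origin of $\mathbb R^d$, and $|B_R|$ for its volume. A measure is identified with its density when it has one. For a probability measure $\mu$, let $\tau_c\mu$ be its translate by $c$ and let $m_2(\mu)=\int|x|^2d\mu$. The metric
$$d_{BL}(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu') : |f|\le1,\ \operatorname{Lip}f\le1\Big\}$$
induces weak convergence. It is bounded by $\|\mu-\mu'\|_1$ and by the quadratic Wasserstein distance $d_2$.

The relative entropy $H(\mu|\mu')=\int\log(d\mu/d\mu')\,d\mu$ is convex and weakly lower semicontinuous in $\mu$, with compact sublevel sets. Pinsker's inequality reads $\|\mu-\mu'\|_1^2\le2H(\mu|\mu')$. We use the Gaussians
$$\gamma(x)=(2\pi)^{-d/2}e^{-|x|^2/2},\qquad G(x)=\pi^{-d/2}e^{-|x|^2}.$$
A probability density $\rho$ is *admissible* if $H(\rho|G)<\infty$, that is, if it has finite variance and entropy.

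The $n$-jet of a function is $j^nf=(f,\nabla f,\dots,\nabla^nf)$, with the norm $|j^nf|^2=\sum_{i\le n}|\nabla^if|^2$. The group $O(d)$ acts orthogonally on jets, and $|\partial^\alpha f|\le|j^nf|$ for $|\alpha|\le n$. We fix a smooth radial probability density $\omega$ that is positive on $B_1$ and zero elsewhere, and put $\omega_h=h^{-d}\omega(\cdot/h)$.

We will use the following standard facts.

**Lemma 2.1** ***(Diffusion semigroups [13, Theorems 8.2.5 and 1.6.5]).*** *Let $\mathcal G$ be a possibly degenerate diffusion operator on $\mathbb R^m$ whose coefficients are smooth and bounded together with their derivatives. Its closure from $C_c^\infty$ generates a Feller semigroup $T_t$ on $C_0$. If $S_\varepsilon$ are linear contractions of $C_0$ and $(S_\varepsilon g-g)/\varepsilon\to\mathcal Gg$ uniformly for all $g\in C_c^\infty$, then $S_\varepsilon^{\lfloor t/\varepsilon\rfloor}g\to T_tg$ for all $g\in C_0$.*

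**Lemma 2.2** ***(Entropy dissipation).*** *Suppose also that $\mathcal G$ is symmetric on $C_c^\infty$ with respect to a probability measure $\Pi$. Then $T_t$ is the symmetric semigroup associated with the closure of the form $\mathcal E(u)=-\int u\,\mathcal Gu\,d\Pi$. If the law at time $t$ is $f_t\Pi$, then*
$$H(f_t\Pi|\Pi)+4\int_0^t\mathcal E(\sqrt{f_s})\,ds\le H(f_0\Pi|\Pi).$$

*Proof.* The space $(1-\mathcal G)C_c^\infty$ is dense in $C_0$, hence in $L^2(\Pi)$, so $\mathcal G$ is essentially self-adjoint. If $f_0$ is bounded above and away from zero, the inequality is de Bruijn's identity [1, Section 5.2]. The general case follows by truncating $f_0$ and using the lower semicontinuity of $H$ and $\mathcal E$. ∎

**Lemma 2.3** ***(Interior regularity [3, Chapter 6]).*** *Let $a,b$ be continuous on $[0,1]\times\mathbb R^d$ and bounded together with their spatial derivatives, and let $a\ge a_0>0$ on $[0,1]\times B_{2R}$. Suppose a weakly continuous curve of probability measures solves $\partial_t\rho=\Delta(a\rho)-\nabla\cdot(b\rho)$. Then $\rho_1$ has a Hölder continuous density on $B_R$, with exponent and norm controlled by $d$, $R$, $a_0$ and the bounds on the coefficients.*

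**Lemma 2.4** ***(Sanov–Varadhan upper bound [8, Sections 4.3 and 6.2]).*** *Let $L$ be a bounded, weakly continuous function of a probability measure, and let $\mathcal A$ be a weakly closed set. With $\mu^N=\frac1N\sum_i\delta_{x_i}$,*
$$\limsup_{N\to\infty}\frac1N\log\int_{\{\mu^N\in\mathcal A\}}e^{-NL(\mu^N)}\,dG^{\otimes N}\le-\inf_{\mu\in\mathcal A}\big(H(\mu|G)+L(\mu)\big).$$

### 2.1. Continuum model of the swarm

A *local law of range $r$* assigns to each probability measure $\mu$ a diffusivity $a_\mu(x)\ge0$ and a drift $b_\mu(x)\in\mathbb R^d$. Their values at $x$ must be fixed functions of the restriction of $\tau_{-x}\mu$ to $B_r$. The agents move according to
$$dx_i=b_{\mu^N}(x_i)\,dt+\sqrt{2a_{\mu^N}(x_i)}\,d\beta_i,\qquad \mu^N=\frac1N\sum_{j=1}^N\delta_{x_j},\tag{2.1}$$
where the $\beta_i$ are independent Brownian motions. An agent therefore uses only the current relative positions of the agents within distance $r$. The normalization $1/N$, the unit of length and the directions of the axes are common to all agents.

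The continuum model is
$$\partial_t\rho=\Delta(a_\rho\rho)-\nabla\cdot(b_\rho\rho).\tag{2.2}$$
Solutions are weakly continuous curves of probability measures that satisfy (2.2) in the sense of distributions. Where $\rho$ is smooth and positive, (2.2) is the continuity equation with velocity $v=b_\rho-\nabla(a_\rho\rho)/\rho$.

**Lemma 2.5** ***(Well-posedness and mean-field limit).*** *Let $\sqrt{a_\mu(x)}$ and $b_\mu(x)$ be bounded, and Lipschitz in $(x,\mu)$ for the distance $d_2$. If $m_2(\rho_0)<\infty$, then (2.2) has a unique solution. It is the law of the unique solution of $dX=b_{\rho_t}(X)dt+\sqrt{2a_{\rho_t}(X)}\,d\beta$ with $X_0\sim\rho_0$. If (2.1) starts from $\rho_0^{\otimes N}$, then $\mathbb E\,d_2(\mu^N_t,\rho_t)^2\to0$ for each $t$.*

The statements about stochastic equations are in [5, Chapter 1]. Uniqueness for (2.2) follows from them by the superposition principle [14, Theorem 2.6].

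## 3. Problem description and conceptual approach

Given a target density $\rho^*$ and a range $r$, we seek a local law that drives the swarm to $\rho^*$ from every initial density. A local law commutes with translations, so the target can only be reached up to a translation. An error must also be allowed.

**Proposition 3.1** ***(Exact formation is impossible in general).*** *Let $\rho^*=\bar\rho+\varphi$ be a compactly supported probability density, where $\bar\rho$ is a positive constant on $B_{6r}$ and $\varphi\ge0$ is a nonzero function supported in $B_r$. If $\rho^*$ is an equilibrium of a local law of range $r$, then that law has an equilibrium which is not a translate of $\rho^*$.*

*Proof.* Let $\rho=\bar\rho+\tau_c\varphi$ with $0<|c|<r$. Then $\rho=\tau_c\rho^*$ on $B_{5r}$, and $\rho=\rho^*$ outside $B_{2r}$. The right side of (2.2) thus vanishes on $\{|x|<4r\}$ and on $\{|x|>3r\}$. The densities $\rho$ and $\rho^*$ are distinct and have the same compact support, so they are not translates of each other. ∎

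The common orientation is also needed in the continuum model. If a law commutes with $O(d)$ and its solutions are unique, a radial density stays radial. Section 5 avoids this obstruction by using the fluctuations of a finite swarm.

Our design rests on three observations.

First, agents can follow a quadratic potential without knowing its center. The gradient of $|x|^2$ is a position, but the difference of its values at two neighbors is the relative position $2(x-y)$. We let each agent move according to such differences. This conserves the centroid, which then serves as the center of the potential.

Second, a smooth target can be described by a local convex test. An agent does not try to find out which part of the target it sees. It only checks whether the jet of the density around it lies in the convex hull of the jets of the target. A density that nearly passes this test is close to a mixture of translates of the target.

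Third, mixing translates increases the variance. The quadratic potential therefore selects a single translate.

The swarm thus contracts as far as the local test allows. The resulting free energy is convex, and this is what makes the convergence global.

## 4. Self-organization with a common orientation

### 4.1. Local description of the target

Fix a probability density $\rho^*$, a tolerance $\delta\in(0,1)$ and radii $0<r_1<r$. Conditioning $\rho^*$ on a large ball and convolving with a narrow Gaussian gives a density $\rho^\circ$ with
$$\|\rho^\circ-\rho^*\|_1\le\delta/2.$$
We take the centroid of $\rho^\circ$ as the origin and the standard deviation of the Gaussian as the unit of length. Then $\rho^\circ=\nu*\gamma$, where $\nu$ is a centered probability measure supported in $\{|y|\le R_0\}$ for some $R_0$.

Put $\eta=\delta^2/16$ and $A=R_0+\sqrt d$. With $Z\sim\gamma$, choose $p>0$ such that
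$$\mathbb E\big[(52A^2+8|Z|^2)\mathbf 1_{|Z|>p}\big]\le\eta/4.\tag{4.1}$$
Let $R=5A+2p$ and $D=2R\sqrt d$. Choose an order $n$, a gain $\lambda$ and a bandwidth $h>0$ with
$$n\ge30D^2,\qquad 2^n\ge\frac{16R^2|B_R|}{\eta},\qquad\lambda=\frac{32R^4e^{2D}|B_R|}{\eta},\qquad h\le\min\Big\{\frac{\sqrt{\eta/2}}{A},\frac{r-r_1}{2}\Big\}.\tag{4.2}$$
One can take $n=O(A^2+\log(1/\delta))$ and $\log\lambda=O(A+\log(1/\delta))$, with constants depending only on $d$. Neither $n$ nor $\lambda$ depends on $r$.

Let $\Gamma$ be the trivial group. Section 5 will use $\Gamma=O(d)$, so we allow both choices for now. Define
$$\mathcal C=\operatorname{conv}\big(\{j^n\rho^\circ(x):x\in\mathbb R^d\}\cup\{0\}\big),\qquad\mathcal S=\bigcup_{Q\in\Gamma}Q\,\mathcal C.$$
Both sets are compact, because $j^n\rho^\circ$ vanishes at infinity. Write $\rho^\circ_Q=\rho^\circ\circ Q^{-1}$. A *$Q$-mixture* is a finite sum $g=\sum_im_i\tau_{c_i}\rho_Q^\circ$ with $m_i\ge0$ and $\sum_i m_i\le1$. For each $x$, the points of $Q\,\mathcal C$ are exactly the jets at $x$ of the $Q$-mixtures.

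Let $\ell$ be the convolution of $\lambda\big(\operatorname{dist}(\cdot,\mathcal S)-\frac1{2\lambda}\big)_+^2$ with a smooth radial probability density on jet space, supported in the ball of radius $\frac1{2\lambda}$. Then $\ell$ is smooth, nonnegative and $\Gamma$-invariant, and
$$\ell=0\ \text{ on }\mathcal S,\qquad\operatorname{dist}(u,\mathcal S)\le\sqrt{\ell(u)/\lambda}+1/\lambda.\tag{4.3}$$
If $\Gamma$ is trivial, $\ell$ is convex.

Let $K=j^n\omega_h$, so that $K*\mu$ is the jet of the kernel density estimate $\omega_h*\mu$. The penalty, its first variation and the free energy are
$$L(\mu)=\int\ell(K*\mu(z))\,dz,\qquad V_\mu(x)=\int\nabla\ell(K*\mu(z))\cdot K(z-x)\,dz,\qquad F(\mu)=H(\mu|G)+L(\mu).$$
Since $K*\rho^\circ$ is an average of jets of $\rho^\circ$, we have $L(\rho^\circ)=0$. From now on, $C$ denotes constants that may depend on these design choices and on $\omega$, but not on $\mu$, $N$ or $t$.

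**Lemma 4.1** ***(Regularity of the penalty).*** *The functional $L$ is bounded, translation invariant and Lipschitz for $d_{BL}$. Each derivative $\partial^\alpha V_\mu(x)$ is bounded and Lipschitz in $\mu$ for $d_{BL}$, uniformly in $x$. Moreover,*
$$\Big|L(\mu')-L(\mu)-\int V_\mu\,d(\mu'-\mu)\Big|\le C\|\mu'-\mu\|_1^2,$$
*and the expression inside the absolute value is nonnegative if $\Gamma$ is trivial.*

*Proof.* The values of $K*\mu$ lie in a fixed ball, on which $\ell$ and its derivatives are bounded, and $\ell(0)=0$. As $K\in C_c^\infty$, both the $L^1$ norm and the $L^\infty$ norm of $K*(\mu-\mu')$ are at most $C\,d_{BL}(\mu,\mu')$. Derivatives of $V_\mu$ fall on $K$. The last two claims follow from Taylor's formula for $\ell$ and from its convexity. ∎

The next estimate is the core of the construction.

**Proposition 4.2** ***(The free energy encodes the target).*** *For every admissible $\rho$ there is $Q\in\Gamma$ such that*
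$$F(\rho)\ge F(\rho^\circ)+H(\rho|\rho_Q^\circ)-\eta.$$

*Proof.* Let $W=\log(\rho^\circ/G)-H(\rho^\circ|G)$ and $W_Q=W\circ Q^{-1}$. Since $G$ is radial and $L(\rho^\circ)=0$,
$$F(\rho)-F(\rho^\circ)=H(\rho|\rho_Q^\circ)+\int W_Q\,\rho+L(\rho).$$
It suffices to find $Q$ for which the last two terms sum to at least $-\eta$.

*Step 1: $W$ is almost nonnegative on mixtures.* Up to an additive constant,
$$W(x)=\tfrac12|x|^2+\Lambda(x),\qquad\Lambda(x)=\log\int e^{x\cdot y-|y|^2/2}\,\nu(dy).$$
Here $\nabla\Lambda$ is the mean, and $\nabla^2\Lambda$ the covariance, of a probability measure on $\{|y|\le R_0\}$. Hence $|\nabla\Lambda|\le A$ and $0\le\nabla^2W\le A^2I$.

Let $X=Y+Z\sim\rho^\circ$, with $Y\sim\nu$ independent of $Z$. Then $\mathbb EW(X)=0$ and $\mathbb E|X|^2\le A^2$, so $|W(x)-\frac12|x|^2|\le A|x|+\frac32A^2$. Consequently,
$$-2A^2\le W(x)\le|x|^2+2A^2,\qquad W(x)\ge0\ \text{ for }|x|\ge3A.\tag{4.4}$$
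We also have $\mathbb E\nabla W(X)=\int(2x\rho^\circ+\nabla\rho^\circ)=0$. By convexity, $\mathbb EW(X+c)\ge0$ for all $c$.

We claim that this survives truncation to $B_R$, in the sense that $\int_{B_R}W\,\tau_c\rho^\circ\ge-\eta/4$ for all $c$. If $|c|\ge4A+p$, then $W(X+c)<0$ forces $|Z|>p$, and the claim follows from (4.1) and (4.4). If $|c|<4A+p$, then $|X+c|\ge R$ forces $|Z|>p$. In that event $|X+c|\le5A+2|Z|$, so $W(X+c)\le52A^2+8|Z|^2$. By (4.1), the truncation removes at most $\eta/4$. This proves the claim, and it follows that
$$\int_{B_R}W_Q\,g\ge-\eta/4\qquad\text{for every $Q$-mixture }g.\tag{4.5}$$

*Step 2: the penalty controls the distance to a mixture.* Let $\sigma=\omega_h*\rho$ and $w(x)=\operatorname{dist}(j^n\sigma(x),\mathcal S)$. For $|\alpha|=n$, Fourier inversion gives
$$\|\partial^\alpha\gamma\|_\infty\le\mathbb E|Z^\alpha|\le\prod_i\big((2\alpha_i-1)!!\big)^{1/2}\le n^{n/2}.$$
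Every mixture is the convolution of $\gamma$ with a measure of mass at most one, so it obeys the same bound. Therefore $|\partial^\alpha\sigma|\le n^{n/2}+w$ everywhere.

For $x_0\in B_R$, choose $Q\in\Gamma$ and a $Q$-mixture $g$ with $|j^n(\sigma-g)(x_0)|=w(x_0)$. For $x\in B_R$, the $\ell^1$ norm of $x-x_0$ is at most $D$. Taylor's formula with integral remainder yields
$$|\sigma(x)-g(x)|\le e^Dw(x_0)+\frac{D^n}{n!}\Big(2n^{n/2}+n\int_0^1w(x_\theta)\,d\theta\Big),\qquad x_\theta=(1-\theta)x_0+\theta x.$$
Since $n\ge30D^2$, we have $D^nn^{n/2}/n!\le(eD/\sqrt n)^n\le2^{-n}$. The right side is thus at most
$$e^Dw(x_0)+2^{1-n}+\int_0^1w(x_\theta)\,d\theta.$$

We integrate this bound over $x\in B_R$ and average it over $x_0\in B_R$. One of $\theta$ and $1-\theta$ is at least $1/2$, so a change of variables gives $\iint w(x_\theta)\,dx\,dx_0\le2^d|B_R|\int_{B_R}w$. Also $2^d\le e^D$. Hence, for some $x_0$ and the corresponding $Q$ and $g$,
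$$\int_{B_R}|\sigma-g|\le2e^D\int_{B_R}w+2^{1-n}|B_R|\le2e^D\Big(\sqrt{\frac{|B_R|L(\rho)}{\lambda}}+\frac{|B_R|}\lambda\Big)+2^{1-n}|B_R|.\tag{4.6}$$
The second inequality uses (4.3) and the Cauchy–Schwarz inequality.

*Step 3: conclusion.* The bound on $\nabla^2W$ gives $\omega_h*W_Q\le W_Q+A^2h^2/2\le W_Q+\eta/4$. By (4.4), $W_Q\ge0$ outside $B_R$ and $|W_Q|\le2R^2$ inside. Using (4.5), we obtain
$$\int W_Q\,\rho\ge\int_{B_R}W_Q\,\sigma-\frac\eta4\ge-\frac\eta2-2R^2\int_{B_R}|\sigma-g|.$$
By (4.6), Young's inequality and (4.2),
$$2R^2\int_{B_R}|\sigma-g|\le L(\rho)+\frac{8R^4e^{2D}|B_R|}{\lambda}+4R^2|B_R|2^{-n}\le L(\rho)+\frac\eta2 .$$
Thus $\int W_Q\,\rho+L(\rho)\ge-\eta$. ∎

**Corollary 4.3** ***(The limit profile).*** *Let $\Gamma$ be trivial. Then $F$ has a unique minimizer $\rho_\infty$. It is centered, satisfies $\|\rho_\infty-\rho^*\|_1\le\delta$, and is the only probability density with $\rho\propto Ge^{-V_\rho}$. For every admissible $\rho$,*
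$$H(\rho|\rho_\infty)\le F(\rho)-F(\rho_\infty)\le C\,H(\rho|\rho_\infty).\tag{4.7}$$

*Proof.* A minimizer $\rho_\infty$ exists by compactness. By Lemma 4.1 and the convexity of $H$, it also minimizes $H(\rho|G)+\int V_{\rho_\infty}\rho$. Hence $\rho_\infty\propto Ge^{-V_{\rho_\infty}}$.

Conversely, if $\hat\rho\propto Ge^{-V_{\hat\rho}}$, then
$$F(\rho)-F(\hat\rho)=H(\rho|\hat\rho)+\Big[L(\rho)-L(\hat\rho)-\int V_{\hat\rho}\,(\rho-\hat\rho)\Big].$$
Lemma 4.1 and Pinsker's inequality give (4.7) with $\hat\rho$ in place of $\rho_\infty$. This proves both uniqueness claims.

A translation changes $F$ only through $m_2$, so $\rho_\infty$ is centered. Finally, Proposition 4.2 gives $H(\rho_\infty|\rho^\circ)\le\eta$, whence $\|\rho_\infty-\rho^\circ\|_1\le\sqrt{2\eta}<\delta/2$. ∎

### 4.2. Distributed density control law

Let $k=\omega_{r_1/2}*\omega_{r_1/2}$, which is positive on $B_{r_1}$ and zero elsewhere. The control law is
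$$\begin{aligned}a_\mu(x)&=\int k(x-y)\,\mu(dy),\\ b_\mu(x)&=\int\Big[2\nabla k(x-y)-k(x-y)\big(2(x-y)+\nabla V_\mu(x)-\nabla V_\mu(y)\big)\Big]\mu(dy).\end{aligned}\tag{4.8}$$
The value $\nabla V_\mu(y)$ depends only on $\mu$ within distance $2h$ of $y$. So (4.8) is a local law of range $r_1+2h\le r$.

By Lemma 4.1, the coefficients and all their spatial derivatives are bounded, and are Lipschitz in $\mu$ for $d_{BL}$. The function $\sqrt k$ is Lipschitz, because $k$ is nonnegative with bounded second derivatives. Hence $\sqrt{a_\mu(x)}=\|\sqrt{k(x-\cdot)}\|_{L^2(\mu)}$ is Lipschitz in $(x,\mu)$ for $d_2$, and Lemma 2.5 applies. The integrand of $b_\mu$ is antisymmetric in $(x,y)$. Thus $\int b_\mu\,d\mu=0$, and (2.2) conserves the centroid.

For a smooth positive density, the velocity is
$$v(x)=-\int k(x-y)\big(\xi(x)-\xi(y)\big)\rho(y)\,dy,\qquad\xi=\nabla\big(\log\rho+|x|^2+V_\rho\big).\tag{4.9}$$
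Here $\xi$ is the gradient of the first variation of $F$. To treat general measures, we test the flux $\rho v$ against vector fields $\zeta\in C_c^\infty$:
$$\Psi(\mu,\zeta)=\int\big(a_\mu\nabla\cdot\zeta+b_\mu\cdot\zeta\big)\,d\mu .$$
For fixed $\zeta$, this is bounded and Lipschitz in $\mu$ for $d_{BL}$.

**Lemma 4.4** ***(No spurious equilibria).*** *Let $\Gamma$ be trivial and $m_2(\mu)<\infty$. Then $\Psi(\mu,\zeta)=0$ for all $\zeta$ if and only if $\mu$ is a translate of $\rho_\infty$.*

*Proof.* For a translate of $\rho_\infty$, the field $\xi$ is constant, so $v=0$.

Conversely, the hypothesis says that $\nabla(a_\mu\mu)=b_\mu\mu$ in the sense of distributions. The open set $\Omega=\{a_\mu>0\}$ contains the support of $\mu$. On $\Omega$, the measure $m=a_\mu\mu$ solves $\nabla m=(b_\mu/a_\mu)m$, whose coefficient is smooth. By elliptic regularity, $m$ is a smooth function. It satisfies a linear differential equation along each segment in $\Omega$, so on each component of $\Omega$ it is either positive or identically zero. The support of $\mu$ is therefore open as well as closed. Hence $\mu$ has a smooth positive density $\rho$ on all of $\mathbb R^d$, and $v=0$ in (4.9).

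It follows that
$$a_\rho\,\xi=\nabla a_\rho+k*\big(\rho\,(2x+\nabla V_\rho)\big),$$
which is bounded because $\rho$ has a finite first moment. So $k(x-y)|\xi(x)|\rho(x)\rho(y)$ is integrable. We multiply the $i$th component of (4.9) by $\rho(x)\arctan\xi_i(x)$, integrate and symmetrize:
$$\iint k(x-y)\big(\xi_i(x)-\xi_i(y)\big)\big(\arctan\xi_i(x)-\arctan\xi_i(y)\big)\rho(x)\rho(y)\,dx\,dy=0.$$
The integrand is nonnegative, so $\xi$ is constant, say $\xi=2c$. Then $\hat\rho=\tau_{-c}\rho$ satisfies $\hat\rho\propto Ge^{-V_{\hat\rho}}$, and Corollary 4.3 gives $\hat\rho=\rho_\infty$. ∎

#### 4.2.1. Physical interpretation of the control law

The term $2(x-y)$ in (4.8) is a short-range attraction. The terms in $V$ vanish wherever the nearby jets pass the test, and they resist the attraction where the jets fail it. The noise grows with the local density and acts as a pressure. Formally,
$$\frac{dF}{dt}=-\frac12\iint k(x-y)|\xi(x)-\xi(y)|^2\rho(x)\rho(y)\,dx\,dy .$$
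The diffusion degenerates where the density vanishes, so we do not rely on this identity. We derive what we need from the finite swarm instead.

### 4.3. Discrete implementation

For $N$ agents, the closed loop (2.1) takes the following form.

> **Algorithm 1.** *Offline:* compute $K$, $\ell$ and $k$ from $\rho^*$, $\delta$, $r_1$ and $r$. *At every instant, agent $i$:*
> 1. observes $x_j-x_i$ for the agents within distance $r$;
> 2. evaluates $\nabla V_{\mu^N}$ at itself and at the agents within distance $r_1$;
> 3. computes $a$ and $b$ from (4.8) and moves according to (2.1).

We also consider the same drift with *paired noise*,
$$dx_i=b_{\mu^N}(x_i)\,dt+\sum_{j\ne i}\sqrt{2k_{ij}/N}\,d\beta_{ij},\qquad k_{ij}=k(x_i-x_j).\tag{4.10}$$
The $\beta_{ij}$ with $i<j$ are independent Brownian motions, and $\beta_{ji}=-\beta_{ij}$. Thus neighbors receive equal and opposite kicks. This requires randomness shared along links, which (2.1) does not.

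Let $\nabla_{ij}=\nabla_{x_i}-\nabla_{x_j}$ and
$$\Phi=\sum_i|x_i|^2+NL(\mu^N),\qquad\Pi\propto e^{-\Phi}\,dx_1\cdots dx_N,$$
with $\Pi$ normalized to a probability measure. Since $\nabla_{x_i}\Phi=2x_i+\nabla V_{\mu^N}(x_i)$ and $\nabla_{ij}k_{ij}=2\nabla k(x_i-x_j)$, the generator of (4.10) is
$$\mathcal Gu=\frac1N\sum_{i<j}e^{\Phi}\,\nabla_{ij}\cdot\big(k_{ij}e^{-\Phi}\nabla_{ij}u\big).$$
It satisfies the hypotheses of Lemmas 2.1 and 2.2, with
$$\mathcal E(u)=\frac1N\sum_{i<j}\int k_{ij}|\nabla_{ij}u|^2\,d\Pi.$$
The generator of (2.1) has the same drift and second-order part $\sum_ia_{\mu^N}(x_i)\Delta_{x_i}$. It therefore equals
$$\mathcal G'=\mathcal G+\frac1N\sum_{i,j}k_{ij}\,\nabla_{x_i}\cdot\nabla_{x_j}.\tag{4.11}$$

**Lemma 4.5** ***(Dissipation estimate).*** *Let $P_t$ be the law of the configuration, with $H(P_0|\Pi)<\infty$. For each $\zeta\in C_c^\infty$ there is $C_\zeta>0$, independent of $N$, $t$ and $P_0$, such that*
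$$H(P_t|\Pi)+\frac N{C_\zeta}\int_0^t\Big(\mathbb E\,\Psi(\mu_s^N,\zeta)^2-\frac{C_\zeta}N\Big)_+ds\le H(P_0|\Pi)+\iota\,Ct.\tag{4.12}$$
*Here $\iota=0$ for (4.10) and $\iota=1$ for (2.1).*

*Proof.* *Step 1: paired noise.* Write $\psi=\Psi(\mu^N,\zeta)$ and $\zeta_i=\zeta(x_i)$. In this step, constants may depend on $\zeta$. The function $\psi$ is smooth and bounded, with $|\nabla_{x_i}\psi|\le C/N$. Expanding the divergence shows that
$$\frac1{N^2}\sum_{i<j}e^{\Phi}\,\nabla_{ij}\cdot\big(k_{ij}e^{-\Phi}(\zeta_i-\zeta_j)\big)=\psi-\frac{k(0)}{N^2}\sum_i\nabla\cdot\zeta(x_i).$$
Multiply by $\psi u^2$, where $u\in C_c^\infty$, and integrate by parts against $\Pi$:
$$\begin{aligned}\int\psi^2u^2d\Pi&\le\frac CN\int u^2d\Pi-\frac1{N^2}\sum_{i<j}\int k_{ij}(\zeta_i-\zeta_j)\cdot\big(u^2\nabla_{ij}\psi+2\psi u\nabla_{ij}u\big)d\Pi\\&\le\frac CN\int u^2d\Pi+C\Big(\int\psi^2u^2d\Pi\Big)^{1/2}\Big(\frac{\mathcal E(u)}N\Big)^{1/2}.\end{aligned}$$
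Hence
$$\int\psi^2u^2\,d\Pi\le\frac{C_\zeta}N\Big(\int u^2\,d\Pi+\mathcal E(u)\Big).$$
This extends to the domain of the closed form. Taking $u=\sqrt{dP_s/d\Pi}$ and applying Lemma 2.2 proves (4.12) with $\iota=0$.

*Step 2: independent noise.* We realize the last term of (4.11) by random deformations of space, which cost little entropy. Let
$$\chi(x)=\sum_{z\in\mathbb Z^d}s_z\,\omega_{r_1/2}(x-z-\vartheta),$$
where $\vartheta$ is uniform on $[0,1]^d$, the $s_z$ are uniform on $\{\pm1\}^d$, and all are independent. This vector field has mean zero and covariance $\mathbb E[\chi(x)\otimes\chi(y)]=k(x-y)I$. The field and its derivatives have deterministic bounds.

For small $\varepsilon$, the map $\phi(x)=x+\sqrt{2\varepsilon/N}\,\chi(x)$ is a diffeomorphism. Apply it to all agents at once, and let $S_\varepsilon$ be the resulting Markov operator. By Taylor's formula, for $g\in C_c^\infty$,
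$$(S_\varepsilon g-g)/\varepsilon\to\frac1N\sum_{i,j}k_{ij}\nabla_{x_i}\cdot\nabla_{x_j}g\quad\text{uniformly}.$$

For fixed $\phi$, the deformation changes $H(P|\Pi)$ by
$$\int\Big[\Phi\big(\phi(x_1),\dots,\phi(x_N)\big)-\Phi(x_1,\dots,x_N)-\sum_i\log\det\nabla\phi(x_i)\Big]dP.$$
The diagonal blocks of $\nabla^2\Phi$ are bounded by $C$ and the other blocks by $C/N$, so its operator norm is at most $C$. The integrand is therefore a term linear in $\chi$ plus a remainder of size at most $C(\varepsilon/N)N=C\varepsilon$. The linear term is integrable, because $P$ has finite second moments, and it has mean zero over $\chi$. By convexity of $H$,
$$H(PS_\varepsilon|\Pi)\le H(P|\Pi)+C\varepsilon .$$

Now run (4.10), and apply an independent deformation at each time $\varepsilon,2\varepsilon,\dots$. By Step 1 and the last inequality, the laws of this process satisfy (4.12) with $\iota=1$. By (4.11) and Lemma 2.1, applied to $T_\varepsilon S_\varepsilon$, these laws converge weakly at each time to those of (2.1) as $\varepsilon\to0$. The inequality passes to the limit, because $H$ is lower semicontinuous and $\psi$ is bounded and continuous. ∎

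To use the lemma, note that
$$H(P|\Pi)=H(P|G^{\otimes N})+N\,\mathbb E_PL(\mu^N)+\log\int e^{-NL(\mu^N)}dG^{\otimes N}.\tag{4.13}$$
The two relative entropies thus differ by at most $CN$. Also, the entropy inequality with the test function $\frac12\sum_i|x_i|^2$ gives
$$\mathbb E_P\,m_2(\mu^N)\le\frac2NH(P|G^{\otimes N})+d\log2 .$$
Let $I_N=[0,N]$ for (2.1) and $I_N=[0,\infty)$ for (4.10). If $H(P_0|G^{\otimes N})\le MN$, then (4.12) yields
$$\sup_{t\in I_N}\mathbb E\,m_2(\mu_t^N)\le C_M,\qquad\int_{I_N}\Big(\mathbb E\,\Psi(\mu_t^N,\zeta)^2-\frac{C_\zeta}N\Big)_+dt\le C_{M,\zeta},\tag{4.14}$$
with constants independent of $N$.

### 4.4. Convergence analysis

**Theorem 4.6** ***(Global convergence of the continuum swarm).*** *Let $d\ge1$, $r>0$ and $\delta\in(0,1)$, and let $\rho^*$ be any probability density on $\mathbb R^d$. The law (4.8), with $\Gamma$ trivial, is a local law of range $r$ with bounded coefficients, and its profile $\rho_\infty$ satisfies $\|\rho_\infty-\rho^*\|_1\le\delta$. For every admissible $\rho_0$ with centroid $c$, equation (2.2) has a unique global solution, and*
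$$\lim_{t\to\infty}\|\rho_t-\tau_c\rho_\infty\|_1=0,\qquad\sup_{t\ge0}H(\rho_t|\tau_c\rho_\infty)\le C\,H(\rho_0|\tau_c\rho_\infty).$$

*Proof.* Only the two displayed statements remain to be proved. By translation invariance we may assume $c=0$. Start (2.1) from $\rho_0^{\otimes N}$, so that (4.14) holds with $M=H(\rho_0|G)$. Letting $N\to\infty$ on bounded time intervals, Lemma 2.5 gives
$$\sup_{t\ge0}m_2(\rho_t)\le C_M,\qquad\int_0^\infty\Psi(\rho_t,\zeta)^2\,dt<\infty\quad\text{for every }\zeta .$$
The coefficients are bounded, so $d_{BL}(\rho_t,\rho_s)\le C(|t-s|+|t-s|^{1/2})$. Hence $t\mapsto\Psi(\rho_t,\zeta)$ is uniformly continuous, and it must tend to zero.

By the moment bound, the orbit is weakly precompact, and each limit point is centered and has a finite second moment. By Lemma 4.4, each limit point equals $\rho_\infty$. Thus $\rho_t\to\rho_\infty$ weakly.

In particular, $a_{\rho_t}$ converges uniformly to the positive function $a_{\rho_\infty}$. By Lemma 2.3, on each ball the densities $\rho_t$ are uniformly bounded and equicontinuous for large $t$. They therefore converge pointwise, and in $L^1$ by Scheffé's lemma.

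For stability, (4.12) and (4.13) give
$$\frac1NH(P_t|G^{\otimes N})+\mathbb EL(\mu_t^N)\le H(\rho_0|G)+\mathbb EL(\mu_0^N)+\frac{Ct}N .$$
By exchangeability and superadditivity of relative entropy, the first term is at least $H(\mathbb E\mu^N_t|G)$. Letting $N\to\infty$ gives $F(\rho_t)\le F(\rho_0)$. Now apply (4.7). ∎

**Theorem 4.7** ***(Convergence of the finite swarm).*** *Consider the law of Theorem 4.6. For all $M,\theta>0$ there are $N_0$ and $t_*<\infty$ with the following property. If $N\ge N_0$ and $H(P_0|G^{\otimes N})\le MN$, then*
$$\mathbb P\Big(\inf_c\,d_{BL}(\mu_t^N,\tau_c\rho_\infty)\ge\theta\Big)\le\theta$$
*for all $t\in I_N$ outside a set of Lebesgue measure at most $t_*$. Here $I_N=[0,N]$ for independent noise and $I_N=[0,\infty)$ for paired noise.*

The entropy hypothesis holds, for example, when the initial positions are independent samples of an admissible density.

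*Proof.* The set
$$\mathcal K=\Big\{\mu:\ m_2(\mu)\le2C_M/\theta,\ \ \inf_c\,d_{BL}(\mu,\tau_c\rho_\infty)\ge\theta\Big\}$$
is weakly compact. By Lemma 4.4, it is covered by the open sets $\{\Psi(\cdot,\zeta)\ne0\}$. Passing to a finite subcover and rescaling, we find $\zeta_1,\dots,\zeta_q$ such that $\sum_j\Psi(\cdot,\zeta_j)^2\ge1$ on $\mathcal K$.

Suppose the asserted inequality fails at a time $t\in I_N$. By (4.14) and Markov's inequality, $\mathbb P(\mu^N_t\in\mathcal K)\ge\theta/2$. If $N\ge N_0:=4\sum_jC_{\zeta_j}/\theta$, it follows that
$$\sum_j\Big(\mathbb E\,\Psi(\mu_t^N,\zeta_j)^2-\frac{C_{\zeta_j}}N\Big)_+\ge\frac\theta4 .$$
By (4.14), such times have measure at most $t_*:=4\sum_jC_{M,\zeta_j}/\theta$. ∎

## 5. Self-organization without a common orientation

We now take $\Gamma=O(d)$. The kernels are radial and $\ell$ is $O(d)$-invariant, so the law (4.8) commutes with all rigid motions, including reflections. Each agent may therefore evaluate it in its own frame. The free energy need no longer be convex. However, Proposition 4.2 still locates its minimizers, and a finite swarm with paired noise finds them by ergodicity.

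Call a configuration *$r_1$-connected* if the graph joining agents at distance less than $r_1$ is connected. Let $E(d)$ be the group of rigid motions.

**Theorem 5.1** ***(Formation up to a rigid motion).*** *Let $d\ge1$, $0<r_1<r$ and $\delta\in(0,1)$, and let $\rho^*$ be any probability density on $\mathbb R^d$. Consider the system (4.10) with paired noise and $\Gamma=O(d)$. There is $N_0$ such that, for all $N\ge N_0$ and every $r_1$-connected initial configuration,*
$$\limsup_{t\to\infty}\ \mathbb P\Big(\inf_{g\in E(d)}d_{BL}(\mu_t^N,g\rho^*)\ge\delta\Big)\le e^{-N\delta^2/20}.$$

The proof uses only that $d_{BL}$ induces weak convergence, is invariant under $E(d)$ and is bounded by the $L^1$ distance. So the metric may be taken in the original unit of length.

*Proof.* Let $\mathcal A$ be the weakly closed set of measures $\mu$ with $\inf_g d_{BL}(\mu,g\rho^\circ)\ge\delta/2$. Let $\mathcal D$ be the set of configurations with $\mu^N\in\mathcal A$, and let $\mathcal O$ be the set of $r_1$-connected configurations. Both are translation invariant. The event in the theorem implies that the configuration lies in $\mathcal D$.

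*Step 1: reduction to the Gibbs measure.* The system (4.10) conserves the centroid, so we may work on the subspace $\{\sum_ix_i=0\}$. Under $\Pi$, the centroid is independent of the centered configuration, whose law we denote by $\Pi_0$. The derivatives $\nabla_{ij}$ are tangent to the subspace, and Lemmas 2.1 and 2.2 apply there with $\Pi_0$ in place of $\Pi$.

Within the subspace, $\mathcal O$ is open and star-shaped about $0$, hence connected. The operator $\mathcal G$ is elliptic on $\mathcal O$, because the Laplacian of a connected graph is positive definite on vectors of zero sum.

By the spectral theorem, $T_t\mathbf 1_{\mathcal D}$ converges in $L^2(\Pi_0)$ to a function $f\ge0$ with $\mathcal E(f)=0$ and $\int f\,d\Pi_0=\Pi(\mathcal D)$. By ellipticity, $f$ equals a constant almost everywhere on $\mathcal O$. This constant is at most $\Pi(\mathcal D)/\Pi(\mathcal O)$.

Start the process at a point of $\mathcal O$, and kill it when it leaves a small ball about that point whose closure lies in $\mathcal O$. By ellipticity, its law $\kappa_s$ at time $s>0$ is absolutely continuous. The mass $|\kappa_s|$ tends to one as $s\to0$. The Markov property gives
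$$\mathbb P(\mu_t^N\in\mathcal A)\le1-|\kappa_s|+\int T_{t-s}\mathbf 1_{\mathcal D}\,d\kappa_s .$$
Letting $t\to\infty$ and then $s\to0$, we obtain
$$\limsup_{t\to\infty}\mathbb P(\mu_t^N\in\mathcal A)\le\frac{\Pi(\mathcal D)}{\Pi(\mathcal O)}=\frac{\int_{\mathcal D}e^{-NL(\mu^N)}dG^{\otimes N}}{\int_{\mathcal O}e^{-NL(\mu^N)}dG^{\otimes N}}.\tag{5.1}$$

*Step 2: the numerator.* By Proposition 4.2 and Pinsker's inequality, on $\mathcal A$ we have
$$F\ge F(\rho^\circ)+\delta^2/8-\eta=F(\rho^\circ)+\delta^2/16 .$$
By Lemma 2.4, the numerator in (5.1) is at most $\exp\big(-NF(\rho^\circ)-N\delta^2/16+o(N)\big)$.

*Step 3: the denominator.* Let $\rho^{(m)}$ be $\rho^\circ$ conditioned on $B_m$, and draw $N$ independent samples from it. The density is bounded below on $B_m$, so the configuration lies in $\mathcal O$ with probability tending to one. By the law of large numbers,
$$L(\mu^N)+\frac1N\sum_i\log\frac{\rho^{(m)}(x_i)}{G(x_i)}\longrightarrow F(\rho^{(m)})\quad\text{in probability}.$$
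Changing measure from $G^{\otimes N}$ to $(\rho^{(m)})^{\otimes N}$, we see that the denominator is at least $\exp\big(-NF(\rho^{(m)})-o(N)\big)$.

Finally, $F(\rho^{(m)})\to F(\rho^\circ)$ as $m\to\infty$. Choosing $m$ large, the ratio in (5.1) is at most $e^{-N\delta^2/20}$ for all large $N$. ∎

Unlike Theorem 4.7, this result gives no control of the time needed as $N$ grows.

## 6. Conclusions

We have shown that a swarm can approximate any density, in any dimension, without storing or exchanging coordinates. With a common orientation, one memoryless law of arbitrarily short range does so from every initial density of finite variance and entropy. The result carries over to large finite swarms. With paired noise and a connected start, the common orientation can be dropped as well.

The construction pays for the absence of memory with precise sensing, since it uses high derivatives of a density estimate and a large gain. It remains to determine how much precision is necessary and how fast the convergence can be. Other open questions are which targets can be reached exactly, whether a swarm without a common orientation can settle in a time polynomial in $N$, and how to include collision avoidance.
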